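# No bad stationary points: Data independent training guarantees for neural networks with heavy-tailed dropout noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soudry and Carmon proved that generic dropout-like noise removes the bad *differentiable* local minima of a mildly over-parametrized leaky ReLU network. They left open what happens at non-differentiable points, and whether training converges. We show that the answer depends on the tail of the noise. Suppose each activation is multiplied by a fixed factor $1+\eta\xi$, where $\xi$ has a Cauchy-type tail. Then, for any $N$ inputs in general position, a hidden layer with $N\,\mathrm{polylog}\,N$ weights has, with high probability, zero training error at every local minimum, for all labels at once. The loss satisfies a global Polyak–Łojasiewicz inequality in the hidden weights, so gradient methods fit smoothed data in polynomial time from every initialization. The noise can tend to zero in $L^1$. In contrast, mean-one noise that is bounded in $L^p$ for some $p>1$, such as Gaussian or Bernoulli dropout, leaves bad local minima at polynomially larger widths. We also extend the guarantee to deep networks whose hidden layers are all trained.

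## 1 Introduction

Local search fits neural networks to arbitrary labels once the number of weights modestly exceeds the number of samples $N$. The simplest explanation would be that the loss has no point at which local search can get stuck. One would like to prove this without a model for the data and without a restriction on where training starts.

Soudry and Carmon [1] proposed to reach such a statement by smoothed analysis. They multiplied the output of each hidden unit on each sample by its own fixed noise factor. For input dimension $d_0$ and $m$ hidden units with $d_0m\ge N$, they proved that every differentiable local minimum has zero error, for almost all inputs and noise.

This does not yet say that training succeeds. The loss has kinks, and gradient methods can converge to them. The argument of [1] gives no information there, and it does not show that any differentiable local minimum exists. Both issues are raised in [1, Sections 6 and 7], where an extension to non-differentiable critical points is suggested.

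We show that this extension fails for the usual noise distributions and holds for heavy-tailed ones.

With Cauchy-type noise, $d_0m\ge N\,\mathrm{polylog}\,N$ suffices to make every local minimum global (Theorem 4). This holds for every fixed leaky slope and every dataset in general position with $d_0\le N$. Every subgradient is bounded below in terms of the error, which gives convergence from an arbitrary initialization at a polynomial rate (Corollary 5). The mean absolute perturbation of an activation slope can be as small as $1/\log N$.

If instead the noise has mean one and a bounded $p$-th moment for some $p>1$, bad local minima survive up to width of order $\min\{N,(N/(d_0\log N))^p\}$ (Theorem 6). For example, take $d_0=\sqrt N$ and ignore logarithms. Heavy-tailed noise then needs $\sqrt N$ hidden units, while noise of bounded variance needs $N$.

For deep networks, the guarantee holds with any lower layers if the last hidden layer also reads the input (Corollary 7). We also prove a version for plain feedforward networks with all weights trained (Theorem 8).

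As in [1], all statements concern the training error of the network with its noise held fixed.

## 2 Related work

Without noise, bad local minima are hard to avoid. They occur for piecewise linear activations [2], and for smooth activations at every width [3]. Sharifnassab et al. [4] constructed poor local minima for ReLU networks up to width $N-2d_0+2$. Theorem 6 is in the same spirit, and shows that such traps withstand independent noise of constant size.

Positive results about the whole landscape have needed other assumptions, such as a layer with $N$ units [5], quadratic activations [6], or linearly separable data [7, 8]. The last two papers are the closest to ours in technique. They treat non-differentiable points of leaky ReLU networks by using the separating vector as a descent direction that works for all activation patterns. We show that heavy-tailed noise supplies such a direction for every error vector on arbitrary data.

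Under mild over-parametrization, later work removed the noise from [1] by weakening the conclusion to *most* activation regions, measured by volume or by count [9, 10]. Convergence with a nearly linear number of weights is known in the kernel regime. For example, Bombari et al. [11] require $N\log^8N=o(d_{L-2}d_{L-1})$, where $d_l$ is the width of layer $l$. They also require smooth activations, concentrated i.i.d. inputs and a specially chosen initialization. Convergence has been studied in that regime for resampled dropout as well [12].

We know of no earlier guarantee for leaky ReLU networks that covers all local minima, all labels and all inputs in general position with a nearly linear number of weights.

Half-Cauchy multiplicative noise has been considered as a Bayesian shrinkage prior [13]. Cauchy variables and Lewis weights are standard tools for embedding subspaces of $\ell_1$ [14, 15, 16]. We use them for a different purpose, a one-sided estimate with exponentially small failure probability.

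## 3 Preliminaries

**Model.** The inputs are the columns of $X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$, with $N\ge2$, and the labels are $y\in\mathbb R^N$. Until Section 6 there is one hidden layer with $m$ units. The output on sample $n$ is
$$
f_n=\sum_{i=1}^m c_i\,\epsilon_{in}\,\phi(w_i\cdot x_n),\qquad \phi(u)=\max\{u,su\},\quad 0<s<1 .
$$
We write $W=(w_1,\dots,w_m)$. The noise matrix $\mathcal E=(\epsilon_{in})$ is drawn once, independently of $X$. This is the model of [1].

**Noise.** We call the noise *heavy-tailed at level* $\eta\in(0,1]$ if $\epsilon_{in}=1+\eta\xi_{in}$, where the $\xi_{in}$ are i.i.d. and
$$
\frac1{4z}\le \mathbb P(\xi>z)\le \mathbb P(|\xi|>z)\le\frac1z\qquad\text{for all }z\ge1. \tag{3.1}
$$
Examples are a standard Cauchy variable, its absolute value, and $1/U$ with $U$ uniform on $(0,1)$. In particular, the noise may be positive. For a failure probability $\delta\in(0,1)$, put
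$$
\eta_*=\min\Big\{\eta,\frac1{1+\log N}\Big\},\qquad B=\frac{5Nm}{\delta},\qquad \Lambda=\frac{\log B}{s^8\eta_*^2}.
$$
Unless stated otherwise, $C$ is a large absolute constant whose value may change between occurrences.

**Data.** We call $X$ *$(r,\kappa)$-independent* if all $\|x_n\|\le1$ and every $r$ columns form a matrix with least singular value at least $\kappa>0$. Here $1\le r\le\min\{d_0,N\}$. After scaling, every $X$ in general position has this property with $r=\min\{d_0,N\}$ and some $\kappa$. The widths in our theorems do not depend on $\kappa$. Only the rates do.

For smoothed inputs, $1/\kappa$ is polynomial. Add i.i.d. $\mathcal N(0,\sigma^2)$ entries to arbitrary inputs in the unit ball, and take $r=\min\{N,\lceil d_0/2\rceil\}$. A given column lies within distance $\sigma\delta/N$ of the span of $r-1$ given others with probability at most $(\delta/N)^r$. There are at most $N^r$ such choices. So, with probability at least $1-\delta$, every $r$ columns have least singular value at least $\sigma\delta/(N\sqrt r)$ before scaling.

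**Loss function.** Let $e=f-y$ and $\mathrm{MSE}=\|e\|^2/(2N)$. The Clarke subdifferential $\partial\mathrm{MSE}$ is the convex hull of the limits of gradients at nearby points. Any null set of points may be ignored in forming these limits [17, Theorem 2.5.1]. A point is *stationary* if $0\in\partial\mathrm{MSE}$, and every local minimum is stationary.

A *gradient flow* is an absolutely continuous curve whose velocity lies in $-\partial\mathrm{MSE}$ at almost every time. For a locally Lipschitz semialgebraic loss, the time derivative of the loss along such a curve is minus the squared speed, at almost every time [18, Lemma 5.2 and Theorem 5.8].

## 4 Single hidden layer

Away from the kinks, $\phi'$ takes the values $s$ and $1$. Taking limits and convex combinations, we find that the $w_i$-block of any subgradient has the form
$$
\frac{c_i}{N}\sum_{n=1}^N e_n\,\epsilon_{in}\,t_{in}\,x_n,\qquad T=(t_{in})\in[s,1]^{m\times N}. \tag{4.1}
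$$
Let $G(T)\in\mathbb R^{md_0\times N}$ be the Khatri–Rao matrix whose $n$-th column is $(\epsilon_{in}t_{in})_{i\le m}\otimes x_n$. Define
$$
\gamma_*=\min\big\{\|G(T)e\| : \|e\|=1,\ T\in[s,1]^{m\times N}\big\}.
$$

**Lemma 1.** *Every $g\in\partial\mathrm{MSE}$ satisfies*
$$
\|g\|^2\ge\frac{2\gamma_*^2}{N}\,\min_ic_i^2\cdot\mathrm{MSE}. \tag{4.2}
$$
*If $\gamma_*>0$, then every local minimum in $(W,c)$ has $\mathrm{MSE}=0$, even if some $c_i$ vanish.*

*Proof.* Inequality (4.2) follows from (4.1). At a local minimum, it suffices to find for each $i$ slopes $t_{in}\in[s,1]$ with $\sum_ne_n\epsilon_{in}t_{in}x_n=0$. If $c_i\ne0$, stationarity provides them.

If $c_i=0$, moving $w_i$ slightly leaves all outputs unchanged. The new point is therefore a local minimum with the same $e$. Its derivative in $c_i$ vanishes, so $\sum_ne_n\epsilon_{in}\phi(w\cdot x_n)=0$ for all $w$ near $w_i$. Differentiate this identity at a point $w$ off the kinks. ∎

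The proof in [1] shows that $G(T)$ has full column rank at the finitely many corners $T\in\{s,1\}^{m\times N}$. We need full rank on the whole box. By Theorem 6 below, genericity of the noise cannot provide it.

We therefore look for a direction that works for all slopes at once. Let
$$
\psi(z)=\min\{z,sz\},\qquad \Psi_i(u)=\sum_n\psi(\epsilon_{in}u_n).
$$
Since $tz\ge\psi(z)$ for all $t\in[s,1]$, every $v\in\mathbb R^{d_0}$ satisfies
$$
v\cdot\sum_ne_n\epsilon_{in}t_{in}x_n\ \ge\ \Psi_i(u),\qquad u=\mathrm{diag}(e)X^\top v. \tag{4.3}
$$
Thus unit $i$ cannot be stuck at the error $e$ if $\Psi_i$ is positive somewhere on the column space of $\mathrm{diag}(e)X^\top$. Our main estimate, proved in Appendix A, says that this fails with probability exponentially small in the dimension of that space.

**Lemma 2.** *Let the noise be heavy-tailed, and put $\alpha=s^8\eta_*^2/C$. Fix a unit $i$ and any subspace $\mathcal L\subseteq\mathbb R^N$ of dimension $r\ge1$. With probability at least $1-\exp(-\alpha r)$, some nonzero $u\in\mathcal L$ has $\Psi_i(u)\ge\|u\|_1$.*

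The units are independent, so all of them fail with probability at most $\exp(-\alpha rm)$. The subspace depends on the $N$ parameters $e$, and a union bound over them costs $\exp(CN\log B)$. This is how the number of weights, and not the number of units, comes to be compared with $N$. The details are in Appendix B.

**Lemma 3.** *Let $X$ be $(r,\kappa)$-independent, let the noise be heavy-tailed, and suppose $rm\ge C\Lambda N$. With probability at least $1-\delta$, all $|\xi_{in}|\le B-1$ and*
$$
\gamma_*\ge\gamma:=\frac{s\kappa^2}{4BN^{3/2}} .
$$

Lemmas 1 and 3 give our main result.

**Theorem 4.** *Let $X$ be $(r,\kappa)$-independent, let the noise be heavy-tailed, and suppose $rm\ge C\Lambda N$. With probability at least $1-\delta$, the following hold for all labels $y$ simultaneously.*

1. *Every local minimum, differentiable or not, has $\mathrm{MSE}=0$.*
2. *Inequality (4.2) holds at all weights, with $\gamma$ in place of $\gamma_*$. In particular, every stationary point with nonzero output weights has $\mathrm{MSE}=0$.*

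For example, fix $s$ and take $d_0\le N$, $\delta=1/N$ and $\eta=1/\log^2N$. Then $O(N\log^5N)$ weights suffice. This is optimal up to the logarithms, since fitting all labels requires $d_0m\ge N$.

Clipping $\xi$ to $[-B,B]$ changes nothing on the event of Lemma 3. The clipped noise satisfies
$$
\mathbb E|\epsilon-1|\le\eta(1+\log B),
$$
which is $O(1/\log N)$ in the example. In the Cauchy case it also has mean exactly one.

Because (4.2) holds everywhere, the weights need not stay near their starting point. We obtain the following guarantees (Appendix C).

**Corollary 5.** *On the event of Lemma 3, the following hold for all labels and every initial $W$.*

1. *Gradient flow satisfies $\mathrm{MSE}(t)\le\exp(-2\mu\gamma^2t/N)\,\mathrm{MSE}(0)$, provided $\mu>0$. Here $\mu=\min_ic_i^2$ if the output weights are frozen. If they are trained, $\mu$ is the initial value of $\min_i(c_i^2-\|w_i\|^2)$.*
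2. *Freeze $c_i=\pm1$ and let $\beta>0$. Gradient descent, run with the corner of $\phi$ slightly rounded, finds weights at which the original network has $\mathrm{MSE}\le\beta^2$. The number of steps is polynomial in $B$, $1/\gamma$, $1/\beta$ and the initial loss.*
3. *Freeze $c_i=\pm1$ and let $y_n=\pm1$. Run SGD on the hinge loss of the original network, with any step size $h>0$ and any order of the samples. It makes at most*
$$
\frac{4\sqrt N\,\|W(0)\|}{h\gamma}+\frac{4N(2/h+mB^2)}{\gamma^2}
$$
*nonzero updates.*

## 5 Light-tailed noise

We next show that the heavy tail cannot be dropped. The proof is in Appendix D.

**Theorem 6.** *Fix $s\in(0,1)$, $p>1$ and $K\ge2$. There is a constant $C'=C'(s,p,K)$ with the following property. Let the $\epsilon_{in}$ be i.i.d., with $\mathbb E\epsilon=1$, $\mathbb E|\epsilon-1|^p\le K$, and no atom of mass above $1-1/K$. Suppose $d_0\ge3$ and*
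$$
1\le m\le\frac1{C'}\min\Big\{N,\ \Big(\frac{N}{d_0\log N}\Big)^{p}\Big\}.
$$
*Fix any nonzero output weights. Then, for every $X$ in a nonempty open set, the following holds with probability at least $0.9$. For a nonempty open set of labels, the loss has a local minimum in $(W,c)$ that is not global. It has the prescribed output weights, and every $w_i$ is nonzero.*

Gaussian dropout and rescaled Bernoulli dropout satisfy the hypothesis for every $p$. For them, bad minima persist up to width $\Omega(N)$ whenever $d_0\le N^{1-\Omega(1)}$.

Theorems 4 and 6 thus place the boundary at $p=1$. A perturbation that is small in $L^1$ can give a data independent guarantee with a nearly linear number of weights. An i.i.d. mean-one perturbation as in Theorem 6 cannot.

## 6 Multiple hidden layers

Now let the network have $L\ge3$ weight layers, and let $m=d_{L-1}$. Only the noise in the last hidden layer needs to be heavy-tailed.

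Lemma 3 allows the slopes $T$ to be chosen adversarially, so it does not matter which computation selects them. Suppose the last hidden layer has preactivations
$$
w_i\cdot z_n+h_{in}(\theta). \tag{6.1}
$$
Here the $z_n$ are fixed vectors, and the $h_{in}$ are locally Lipschitz semialgebraic functions of further trainable weights $\theta$. Formula (4.1) and the proof of Lemma 1 remain valid with $z_n$ in place of $x_n$. This gives the following result.

**Corollary 7.** *Suppose $[z_1,\dots,z_N]$ is $(r,\kappa)$-independent and $rm\ge C\Lambda N$. Then the conclusions of Theorem 4 hold for the network (6.1), as a function of $(\theta,W,c)$. With frozen nonzero output weights, gradient flow on $(\theta,W)$ satisfies Corollary 5(1) from every initialization.*

Taking $z_n=x_n$ covers networks with a skip connection from the input to the last hidden layer. Their lower layers may have any depth and size. Taking $h_{in}=0$, with $z_n$ the output of frozen lower layers, gives the counterpart of [1, Theorem 5] for all local minima.

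We now remove both the skip connection and the freezing. Consider the feedforward network with biases,
$$
v_0^{(n)}=x_n,\qquad v_l^{(n)}=\epsilon_l^{(n)}\odot\phi\big(W_lv_{l-1}^{(n)}+b_l\big),\qquad f_n=c\cdot v_{L-1}^{(n)} .
$$
Let $\theta\in\mathbb R^\omega$ collect the weights and biases of layers $1,\dots,L-2$. We call $\theta$ *live* if each unit in these layers has a nonzero incoming weight or bias. The *imbalance* of a hidden unit is the squared norm of its incoming weights and bias, minus the squared norm of its outgoing weights.

**Theorem 8.** *Suppose $m\ge C\Lambda\,(N/d_{L-2}+L\omega)$. For almost every $(X,\mathcal E_1,\dots,\mathcal E_{L-2})$, with probability at least $1-\delta$ over heavy-tailed $\mathcal E_{L-1}$, the following hold for all labels.*

1. *Every local minimum with live $\theta$ has $\mathrm{MSE}=0$. So does every stationary point with live $\theta$ and nonzero output weights.*
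2. *Gradient flow on all weights drives the loss to zero exponentially fast, from every initialization whose imbalances are positive in layers $1,\dots,L-2$ and negative in layer $L-1$.*

The proof is in Appendix E. At fixed depth, one may take $d_0,\dots,d_{L-2}$ of order $N^{1/3}$ and $m=N^{2/3}\,\mathrm{polylog}\,N$. The total number of weights is then $N\,\mathrm{polylog}\,N$.

Any network with live $\theta$ and nonzero output weights can be rescaled to meet the condition in part 2 without changing its outputs. It suffices to shrink the hidden layers by rapidly decreasing factors and compensate in $c$.

## 7 Discussion

We have shown that the smoothed analysis proposed in [1] can be carried through to all local minima and to polynomial-time training. Generic noise controls each activation pattern separately, which is enough at differentiable points. A kink mixes several patterns, and controlling all the mixtures requires a few large noise values per unit.

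Lemma 3 involves neither the labels nor the form of the loss. Hence stationary points with nonzero output weights are also global minima for any differentiable convex loss. The same holds for any Lipschitz activation with slopes in $[s,1]$.

The results have limits. They say nothing about the error after the noise is switched off, or about generalization. They require $s>0$, and we have not tried to optimize the factor $s^{-8}$ or the logarithms. Theorem 6 does not cover centered noise. Finally, Theorem 8 needs a last hidden layer much wider than the others, and its rate is not explicit. Plain feedforward networks with equal widths remain open.

# Appendix

We use three standard facts. Euler's number is written $\mathrm e$.

**Fact 9** (Lewis [14]; see also [16]). *Every $r$-dimensional subspace of $\mathbb R^N$ can be written as $\{(\lambda_n\,a_n\cdot v)_{n\le N}:v\in\mathbb R^r\}$, with unit vectors $a_n\in\mathbb R^r$ and weights $\lambda_n\ge0$ such that $\sum_n\lambda_na_na_n^\top=I$. Consequently $\lambda_n\le1$ and $\sum_n\lambda_n=r$.*

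**Fact 10** ([19], in the form given in [20]). *Any $M$ polynomials of degree at most $D\ge1$ in $\nu$ real variables realize at most $(8\mathrm eDM)^\nu$ sign patterns in $\{-,0,+\}^M$.*

**Fact 11.** *Let $S=\sum_nZ_n$, where the $Z_n\in[0,1]$ are adapted to a filtration. Then*
$$
\mathbb P\Big(S\ge2\sum_n\mathbb E[Z_n\mid\text{past}]+t\Big)\le \mathrm e^{-t}.
$$
*If the $Z_n$ are independent and $\mu=\mathbb ES$, then also $\mathbb P(S\ge t)\le(\mathrm e\mu/t)^t$ and $\mathbb P(S\le\mu/2)\le \mathrm e^{-\mu/8}$.*

The first bound follows from $\mathrm e^z\le1+2z$ on $[0,1]$ and Markov's inequality. The other two are Chernoff bounds.

## A. A single unit — proof of Lemma 2

We drop the index $i$ and represent $\mathcal L$ as in Fact 9. Indices with $\lambda_n=0$ play no role and are discarded. Set
$$
\rho=\frac s{1200},\qquad q=\frac{\rho^4\eta_*^2}{C_1},\qquad\tau=\frac{\eta}{4q},\qquad k=qr,
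$$
where the absolute constant $C_1\ge12$ is chosen in Step 2. We show that the failure probability is at most $\exp(-\rho^4k/1920)$, which proves the lemma.

**Step 1: separating spikes from background.** Let $Y_n=\eta\lambda_n\xi_n$. Applying (3.1) at $z=1/(4q\lambda_n)\ge1$ and at $8z$ gives
$$
\mathbb P(\tau<Y_n\le8\tau)\ge\frac1{4z}-\frac1{8z}=\frac{q\lambda_n}2 .
$$
We may therefore generate the $Y_n$ from the following mutually independent objects:

- a set $J$ containing each $n$ independently with probability $q\lambda_n$;
- uniform signs $\zeta_n$;
- spike sizes $M_n\in[\tau,8\tau]$;
- background variables $Y_n'$ with $\mathbb P(|Y_n'|>z)\le2\eta\lambda_n/z$ for all $z>0$.

We put $Y_n=M_n$ for $n\in J_+:=\{n\in J:\zeta_n=1\}$, and $Y_n=Y_n'$ otherwise. The tail bound on $Y'_n$ holds because its mixture weight $1-q\lambda_n/2$ is at least $1/2$.

For $u_n=\lambda_n\,a_n\cdot v$ we have $\epsilon_nu_n=(\lambda_n+Y_n)\,a_n\cdot v$. The function $\psi$ is 1-Lipschitz and positively homogeneous, so
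$$
\Psi(u)-\|u\|_1\ \ge\ \underbrace{\sum_{n\in J_+}M_n\psi(a_n\cdot v)}_{\mathrm{gain}(v)}-\underbrace{\sum_n(2\lambda_n+|Y_n'|)\,|a_n\cdot v|}_{\mathrm{cost}(v)} .
$$
It suffices to find $v$ whose gain strictly exceeds its cost.

**Step 2: a subspace of small cost.** Let $K_0=8\mathrm e^{13}$ and $H=\{n:|Y_n'|>K_0\eta\}$. Then $\mathbb E|H|\le2r/K_0$. By Fact 11, $|H|\le r/4$ except with probability $\mathrm e^{-3r}$.

Integrating the tails and using $\sum_n\lambda_n\log(1/\lambda_n)\le r\log N$, we get
$$
\sum_n\mathbb E\min\{|Y_n'|,K_0\eta\}\le\sum_n2\eta\lambda_n\Big(1+\log\frac{K_0}{2\lambda_n}\Big)\le C\eta r(1+\log N).
$$
By Fact 11 with $t=3r$, the sum $R=\sum_{n\notin H}|Y'_n|$ is at most $C\eta r(1+\log N)$, except with probability $\mathrm e^{-3r}$. Assume both bounds hold. This has probability at least $1-\mathrm e^{-2r}$.

The positive semidefinite matrix $Q=\sum_{n\notin H}|Y_n'|a_na_n^\top$ has trace $R$, so at most $r/4$ of its eigenvalues exceed $4R/r$. Let $V$ be the orthogonal complement of the corresponding eigenvectors and of all $a_n$ with $n\in H$. Then $\dim V\ge r/2$. For $v\in V$, Cauchy–Schwarz gives
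$$
\sum_n\lambda_n|a_n\cdot v|\le\sqrt r\,\|v\|,\qquad\sum_n|Y_n'||a_n\cdot v|\le\sqrt{R\;v^\top Qv}\le\frac{2R}{\sqrt r}\|v\|.
$$
Hence $\mathrm{cost}(v)\le C_0(\eta/\eta_*)\sqrt r\,\|v\|$, where $C_0$ is absolute and does not depend on $C_1$. Since $(\eta/\eta_*)\sqrt r=4\rho^2\tau\sqrt{k/C_1}$, we can choose $C_1$ so that
$$
\mathrm{cost}(v)\le\frac{s\tau\sqrt k}{100}\,\|v\|\qquad\text{for all }v\in V. \tag{A.1}
$$

We now condition on the background, which does not affect the law of $(J,\zeta)$. Let $b_n$ be the orthogonal projection of $a_n$ onto $V$. Then $\|b_n\|\le1$, and $a_n\cdot v=b_n\cdot v$ for $v\in V$. The matrix $\sum_n\lambda_nb_nb_n^\top$ is the projector onto $V$, so $\sum_n\lambda_n\|b_n\|^2\ge r/2$.

**Step 3: the case $k\le1$.** The indices with $\|b_n\|\ge1/2$ have total weight at least $r/4$. The probability that $J=J_+=\{n\}$ for one such index is at least $(k/8)\mathrm e^{-2k}\ge k/60$. On that event, $v=b_n$ has gain at least $s\tau\|v\|/2$, which exceeds the bound (A.1). Including Step 2, we succeed with probability at least $k/120$.

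**Step 4: the case $1<k<8/\rho^4$.** Apply the previous case to a subspace of $\mathcal L$ of dimension $\lfloor1/q\rfloor$. We succeed with probability at least $1/240\ge\rho^4k/1920$.

**Step 5: the case $k\ge8/\rho^4$.** Let $P_n$ be the projector onto $\mathrm{span}\{b_j:j\in J,\ j<n\}$, and let $P$ be the projector onto $\mathrm{span}\{b_j:j\in J\}$. Reveal $J$ one index at a time. The conditional means of the variables $\mathbf 1_{n\in J}\|P_nb_n\|^2$ sum to
$$
\sum_nq\lambda_n\|P_nb_n\|^2\le q\sum_n\lambda_n\|Pb_n\|^2=q\,\mathrm{tr}P\le q|J|.
$$
Three applications of Fact 11 now give
$$
|J|\le3k,\qquad\sum_{n\in J_+}\|b_n\|^2\ge\frac k8,\qquad\sum_{n\in J}\|P_nb_n\|^2\le2q|J|+\frac{\rho^4k}2\le\rho^4k, \tag{A.2}
$$
except with probability $\mathrm e^{-k}+\mathrm e^{-k/32}+\mathrm e^{-\rho^4k/2}$. The first and third bounds do not involve $\zeta$.

For $n\in J$, put $b_n^\perp=b_n-P_nb_n$ and $D_n=\|b_n^\perp\|^2\le1$. The vectors $b_n^\perp$ are orthogonal, and (A.2) gives
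$$
\sum_{n\in J_+}D_n\ge k/8-\rho^4k\ge k/10 .
$$
For $z\in\mathbb R^J$, let $v(z)=\sum_{j\in J}z_jb_j^\perp\in V$. Then $\|v(z)\|\le\|z\|$, and for $n\in J$,
$$
b_n\cdot v(z)=D_nz_n+(Oz)_n,\qquad O_{nj}=\mathbf 1_{j<n}\;b_n\cdot b_j^\perp .
$$
Row $n$ of $O$ has squared norm at most $\|P_nb_n\|^2$. So $\|O\|_F^2\le\rho^4k$, and at most $\rho^2k$ singular values of $O$ exceed $\rho$.

Let $\Pi$ project onto the corresponding right singular vectors. Given $J$, this projector is fixed and $\zeta=(\zeta_n)_{n\in J}$ is uniform. For a standard Gaussian vector $g$,
$$
\mathbb E_\zeta\,\mathrm e^{\|\Pi\zeta\|^2/4}=\mathbb E_g\mathbb E_\zeta\,\mathrm e^{\zeta\cdot\Pi g/\sqrt2}\le\mathbb E_g\,\mathrm e^{\|\Pi g\|^2/4}\le2^{\rho^2k/2}.
$$
Hence $\|\Pi\zeta\|\le2\rho\sqrt k$, except with probability $\mathrm e^{-\rho^2k/2}$.

Take $z=\zeta-\Pi\zeta$ and $v=v(z)$. Then $\|v\|\le\|z\|\le\sqrt{3k}$ and $\|Oz\|\le\rho\sqrt{3k}$. The vector $(b_n\cdot v-D_n\zeta_n)_{n\in J}$ therefore has Euclidean norm at most $4\rho\sqrt k$, and $\ell_1$ norm at most $7\rho k$. It follows that
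$$
\mathrm{gain}(v)\ge s\tau\sum_{n\in J_+}D_n-8\tau\cdot7\rho k\ge\frac{s\tau k}{20}>\frac{\sqrt3\,s\tau k}{100}\ge\mathrm{cost}(v).
$$
The total failure probability, including Step 2, is at most $5\mathrm e^{-\rho^4k/2}\le \mathrm e^{-\rho^4k/4}$. ∎

## B. Single hidden layer — proof of Lemma 3

We first make Lemma 2 uniform over algebraic families of subspaces. We discretize the projectors and not the parameters, which keeps $\kappa$ out of the width.

**Lemma 12.** *Fix $K$ matrix-valued maps $Z:\mathbb R^\nu\to\mathbb R^{N\times r}$ whose entries are polynomials of degree at most $D$. Let $\mathcal F$ consist of the column spaces of all their values of rank $r$. Outside an event of probability*
$$
K\,(300DBN^5)^\nu\exp(-\alpha rm),
$$
*the following holds whenever all $|\epsilon_{in}|\le B$. For every $\mathcal L\in\mathcal F$ there are a unit $i$ and a vector $u\in\mathcal L$ with $\|u\|\le1$ and $\Psi_i(u)\ge1/2$.*

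*Proof.* Let $h=1/(2B\sqrt N)$. The projector onto the column space of $Z$ is
$$
Z\,\mathrm{adj}(Z^\top Z)\,Z^\top/\det(Z^\top Z),
$$
and its entries lie in $[-1,1]$. Compare each entry with each multiple of $h/N$ in $[-1,1]$. The outcomes are determined by the signs of at most $3N^3/h$ polynomials of degree at most $2rD$.

By Fact 10, the outcomes split $\mathcal F$ into at most $K(300DBN^5)^\nu$ classes. Two projectors in the same class differ by at most $h/N$ in each entry, and so by at most $h$ in operator norm.

Choose one subspace $\mathcal L_0$ from each class. Apply Lemma 2, the independence of the units, and a union bound. Outside the stated event, each $\mathcal L_0$ contains a unit vector $u_0$ with $\Psi_i(u_0)\ge\|u_0\|_1\ge1$ for some $i$.

For $\mathcal L$ in the same class, let $u$ be the projection of $u_0$ onto $\mathcal L$. Then $\|u-u_0\|\le h$. Since $\Psi_i$ is $B\sqrt N$-Lipschitz, $\Psi_i(u)\ge1/2$. ∎

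*Proof of Lemma 3.* By (3.1), all $|\xi_{in}|\le4Nm/\delta\le B-1$, except with probability $\delta/4$. In that case all $|\epsilon_{in}|\le B$. Also, each sample $n$ has a unit with $\epsilon_{in}\ge1$, except with probability $N(3/4)^m\le\delta/4$. Here we used $m\ge C\Lambda$, which follows from $r\le N$.

Apply Lemma 12 to the maps $Z_I(e)=\mathrm{diag}(e)X^\top X_I$, where $X_I$ ranges over the submatrices of $X$ with $r$ columns. We have $K\le2^N$, $\nu=N$ and $D=1$. Since $rm\ge C\Lambda N$, the exceptional probability is at most $\delta/2$. Assume that none of the three exceptional events occurs.

Fix $T$, and fix $e$ with $\|e\|_\infty=1$. Let $I$ index the $r$ entries of $e$ that are largest in absolute value. Put $\vartheta=s\kappa/(2BN)$.

Suppose first that $\min_{n\in I}|e_n|\le\vartheta$. Choose $n_*\in I$ with $|e_{n_*}|=1$, and a unit $i$ with $\epsilon_{in_*}\ge1$. In the sum $\sum_ne_n\epsilon_{in}t_{in}x_n$, the part indexed by $I$ has norm at least $s\kappa$. The rest has norm at most $NB\vartheta=s\kappa/2$. So $\|G(T)e\|\ge s\kappa/2$.

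Otherwise, $Z_I(e)$ has rank $r$, because its rows indexed by $I$ form the invertible matrix $\mathrm{diag}(e_I)X_I^\top X_I$. Lemma 12 gives a unit $i$ and a vector $u=\mathrm{diag}(e)X^\top v$, with $v$ in the column space of $X_I$, such that $\|u\|\le1$ and $\Psi_i(u)\ge1/2$. We have
$$
1\ge\|u\|\ge\vartheta\|X_I^\top v\|\ge\vartheta\kappa\|v\| .
$$
So (4.3) gives $\|G(T)e\|\ge\vartheta\kappa/2$.

In both cases $\|G(T)e\|\ge s\kappa^2/(4BN)$, because $\kappa\le1$. Since $\|e\|\le\sqrt N$, the lemma follows. ∎

## C. Training — proof of Corollary 5

**Part 1.** Suppose the output weights are trained. The loss is invariant under $(w_i,c_i)\mapsto(\lambda w_i,c_i/\lambda)$ for $\lambda>0$. Hence every gradient $g$ satisfies $w_i\cdot g_{w_i}=c_ig_{c_i}$, and this identity passes to subgradients. So $c_i^2-\|w_i\|^2$ is conserved along the flow, as observed in [21].

Thus $\min_ic_i^2\ge\mu$ at all times, whether or not $c$ is trained. By (4.2),
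$$
\frac{d}{dt}\mathrm{MSE}\le-\frac{2\mu\gamma^2}N\,\mathrm{MSE},
$$
which gives the rate. Inequality (4.2) also bounds the speed by a constant times $-\frac d{dt}\sqrt{\mathrm{MSE}}$. So the flow has finite length, exists for all time, and converges.

**Part 2.** Let $\rho=\beta/(2mB)$ and
$$
\phi_\rho(u)=su+(1-s)\rho\log(1+\mathrm e^{u/\rho}).
$$
Then $\phi_\rho'\in[s,1]$, $|\phi_\rho''|\le1/\rho$ and $|\phi_\rho-\phi|\le\rho$. Rounding therefore changes each output by at most $\beta/2$.

Let $e$ now denote the error of the rounded network, $e^{(0)}$ its initial value, and $F=\|e\|^2/2$. Lemma 3 gives $\|\nabla F\|^2\ge2\gamma^2F$. The Jacobian of the outputs has squared norm at most $NmB^2$. Wherever $\|e\|\le2\|e^{(0)}\|$, the Hessian of $F$ has norm at most
$$
H=NmB^2+2\sqrt N B\|e^{(0)}\|/\rho .
$$
A gradient step of size $1/H$ from a point with $\|e\|\le\|e^{(0)}\|$ changes $e$ by at most $\|e\|$ along the way, so it stays in this region. By the descent lemma, each step multiplies $F$ by at most $1-\gamma^2/H$. We stop once $\|e\|\le\beta\sqrt N/2$.

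**Part 3.** We follow the perceptron argument, as in [7]. A nonzero update adds $hg$ to $W$, where $g=y_n(c_i\epsilon_{in}t_{i}x_n)_{i\le m}$ for some $n$ and some $t_i\in[s,1]$. It satisfies $\|g\|^2\le mB^2$ and $\langle W,g\rangle=y_nf_n\le1$.

Up to the signs $c_i$, every convex combination of vectors of this form equals $G(T)e$ for some admissible $T$ and some $e$ with $\|e\|_1=1$. Their convex hull is therefore at distance at least $\gamma/\sqrt N$ from the origin. So some unit vector has inner product at least $\gamma/\sqrt N$ with all of them.

After $k$ nonzero updates, this gives
$$
\frac{kh\gamma}{\sqrt N}-\|W(0)\|\le\|W\|\le\|W(0)\|+\sqrt{k(2h+h^2mB^2)} .
$$
Solving for $k$ gives the bound. ∎

## D. Light-tailed noise — proof of Theorem 6

We build a strict local minimum for degenerate inputs and then perturb them. Write $d=d_0$, $\rho=(1-s)/8$ and $M=\lfloor N/(8d)\rfloor$. Since $m\ge1$, taking $C'$ large forces both $N$ and $M/\log N$ to be large.

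**The inputs.** Let $b_1,\dots,b_d$ be the standard basis. We use clusters of repeated inputs:

- four *control clusters* at $\pm b_1$ and $\pm b_2$, each of size $\lfloor N/8\rfloor$;
- for each $j\ge3$, four *kink clusters* at $b_2\pm b_j$ and $b_1\pm b_j$, each of size $M$.

Any remaining inputs are arbitrary and receive $e_n=0$. For a vector $e$ to be chosen, let $A_i(x)=\sum_n e_n\epsilon_{in}$, where the sum runs over the cluster at $x$. Define
$$
F_i(w)=\sum_ne_n\epsilon_{in}\phi(w\cdot x_n)=\sum_{x}A_i(x)\phi(w\cdot x).
$$

**Control clusters.** A noise column lies in a given proper subspace of $\mathbb R^m$ with probability at most $1-1/K$. The expected number of columns needed to reach rank $m$ is thus at most $Km$. By Markov's inequality, all four control clusters have noise matrices of rank $m$ with probability at least $0.99$. On this event we can prescribe all the numbers $A_i(\pm b_1)$ and $A_i(\pm b_2)$ freely.

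**Kink clusters.** Let $R=\rho^2M/(160K\log N)$. Call a sample *tame* if $|\epsilon_{in}-1|\le R$ for all $i$. A sample fails to be tame with probability at most $mK/R^p\le1/4$. So a given kink cluster has at least $M/2$ tame samples, except with probability $\mathrm e^{-M/8}$.

Given the set of tame samples, their entries $\epsilon_{in}-1$ are i.i.d. and bounded by $R$. Their mean has absolute value at most $2KR^{1-p}\le\rho/2$, and their second moment is at most $2KR$. By Bernstein's inequality, a unit's average noise over the tame samples of such a cluster is within $\rho$ of $1$, except with probability
$$
2\exp\big(-\rho^2M/(40KR)\big)=2N^{-4}.
$$
There are at most $N^2$ pairs of a unit and a cluster. So all of these events hold with probability at least $0.99$.

Spread a total error of $+1$ uniformly over the tame samples of each cluster $b_2\pm b_j$. Do the same with a total of $-1$ for each cluster $b_1\pm b_j$. The other samples in the kink clusters get error zero. Then, for all $i$ and all $j\ge3$,
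$$
|A_i(b_2\pm b_j)-1|\le\rho,\qquad|A_i(b_1\pm b_j)+1|\le\rho .
$$

**Trapping each unit.** Suppose $c_i>0$, and set $w_i^*=b_1$. Prescribe $A_i(\pm b_2)=(4d+1)/(1-s)$. Then choose $A_i(\pm b_1)$ so that $F_i(b_1)=0$ and $F_i(-b_1)=-1$. This linear system has determinant $1-s^2\ne0$.

Let $w=(z_1,\dots,z_d)$ be near $b_1$. Using $\phi(z)+\phi(-z)=(1-s)|z|$, we bound the contributions to $F_i(w)$ as follows.

- The clusters $b_2\pm b_j$ contribute at least $(1-s-2\rho)|z_j|-4|z_2|$.
- The clusters $b_1\pm b_j$ contribute a fixed multiple of $z_1$, plus at least $-2\rho|z_j|$.
- The clusters $\pm b_2$ contribute $(4d+1)|z_2|$.
- The clusters $\pm b_1$ contribute a fixed multiple of $z_1$.

The coefficients of $z_1$ sum to $F_i(b_1)=0$. Hence $F_i(w)\ge\frac{1-s}2\sum_{j\ge2}|z_j|$.

If $c_i<0$, exchange the roles of $b_1$ and $b_2$, and replace $F_i$ by $-F_i$. In both cases, for $w$ near $w_i^*$,
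$$
c_iF_i(w)\ge\frac{(1-s)|c_i|}2\,\mathrm{dist}(w,\mathbb Rw_i^*),\qquad F_i(w_i^*)=0,\qquad c_iF_i(-w_i^*)=-|c_i| .
$$

**The labels.** Set $y=f(W^*)-\lambda e$ with $\lambda>0$. Then
$$
N\big(\mathrm{MSE}(W)-\mathrm{MSE}(W^*)\big)=\lambda\sum_ic_iF_i(w_i)+\tfrac12\|f(W)-f(W^*)\|^2 .
$$
Near $W^*$ both terms are nonnegative. If the first vanishes, each $w_i$ is a multiple of $w_i^*$. If the second also vanishes, the rank condition on the clusters at $b_1$ and $b_2$ forces every multiple to be $1$. So $W^*$ is a strict local minimum in $W$.

Let $W'$ be obtained from $W^*$ by negating $w_1^*$. At $W'$ the right side equals $-\lambda|c_1|$ plus a term that does not depend on $\lambda$. Fix $\lambda$ large enough to make it negative.

**Perturbation.** Take a small closed ball around $W^*$. The loss on its boundary exceeds the loss at $W^*$, and the loss throughout the ball exceeds the loss at $W'$. Both strict inequalities persist under small changes of $(X,y)$. The minimizer over the ball is then a local minimum in $W$ that is not global.

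It is also a local minimum in $(W,c)$, because a small change of $c_i\ne0$ has the same effect as a rescaling of $w_i$.

The admissible size of the perturbation of $X$ depends on the noise, and it is positive with probability at least $0.98$. So some fixed positive size is admissible with probability at least $0.9$. ∎

## E. Multiple hidden layers — proof of Theorem 8

Write $d=d_{L-2}\le\omega$ and $z_n(\theta)=v_{L-2}^{(n)}$. Let $V(\theta)=[z_1,\dots,z_N]$, and let $\epsilon_{in}$ denote the noise in layer $L-1$.

**Step 1: few samples lie on a hyperplane.** We claim the following for almost every $(X,\mathcal E_1,\dots,\mathcal E_{L-2})$. For every live $\theta$ and every $v\ne0$, at most $2\omega$ samples satisfy $v\cdot z_n(\theta)=0$.

Let $\chi_n\in\mathbb R^D$ collect the input and the lower-layer noise of sample $n$. Fix $(\theta,v)$, and let $\chi_n$ be Gaussian. If $v_{l-1}^{(n)}$ has a density, then liveness makes all preactivations in layer $l$ nonzero almost surely. Since $s>0$, it follows that $v_l^{(n)}$ has a density. By induction, the semialgebraic set $\{\chi_n:v\cdot z_n=0\}$ is null, so its dimension is at most $D-1$.

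Now take any $k=2\omega+1$ samples. The tuples $(\theta,v,\chi_1,\dots,\chi_k)$ with $\theta$ live, $v\neq0$ and all $k$ equations satisfied form a semialgebraic set. Its dimension is at most
$$
\omega+d+k(D-1)<kD .
$$
Its projection to $(\chi_1,\dots,\chi_k)$ is therefore null. This proves the claim, and we fix data for which it holds.

**Step 2: full rank for all live $\theta$.** We count the sign patterns of the lower preactivations layer by layer, as in [22]. By Fact 10 there are at most $(8\mathrm eLN\omega)^{L\omega}$ of them. For each pattern, $\mathrm{diag}(e)V(\theta)^\top$ agrees with a polynomial map of degree at most $L$ in $N+\omega$ variables.

Apply Lemma 12 to these maps, with $r=d$. Apply it again, with $r=1$, to the lines spanned by vectors having at most $2\omega$ nonzero entries. For this second family, $K\le N^{2\omega}$ and $\nu\le2\omega$.

Since $L,\omega\le m$, the two exceptional probabilities are at most
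$$
\exp\big(C(N+L\omega)\log B-\alpha dm\big)\qquad\text{and}\qquad\exp\big(C\omega\log B-\alpha m\big).
$$
By the assumption on $m$, each is at most $\delta/4$. So is the probability that some $|\epsilon_{in}|$ exceeds $B$. Assume that none of these events occurs.

We claim that, for every live $\theta$, every $e\ne0$ and every $T\in[s,1]^{m\times N}$,
$$
\sum_ne_n\epsilon_{in}t_{in}\,(z_n(\theta),1)\ne0\quad\text{for some }i. \tag{E.1}
$$
If $e$ has more than $2\omega$ nonzero entries, then $\mathrm{diag}(e)V(\theta)^\top$ has rank $d$ by Step 1. The first family and (4.3) then give (E.1). Otherwise, the second family gives a multiple $u$ of $e$ with $\Psi_i(u)>0$ for some $i$. So the last coordinate in (E.1) is nonzero.

The subgradient in the incoming weights and bias of unit $i$ has the form (4.1), with $(z_n,1)$ in place of $x_n$. Part 1 now follows exactly as in Lemma 1.

**Step 3: gradient flow.** Call $\theta$ *normalized* if the incoming weights and bias of each of its units form a unit vector. Normalized $\theta$ form a compact set. By (E.1) and compactness, the vectors in (E.1), stacked over $i$, have norm at least $\gamma_0\|e\|$ for some $\gamma_0>0$. This holds for all normalized $\theta$ and all $T$.

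Suppose now that all these incoming norms are at least $\tau\in(0,1]$. We normalize layer by layer, using the homogeneity of $\phi$. This writes the output of each unit in layer $l$ as a factor of at least $\tau^l$ times its output in a normalized network. The factor does not depend on the sample. So the lower bound holds with $\tau^L\gamma_0$ in place of $\gamma_0$.

As in Appendix C, gradient flow conserves the imbalance of every hidden unit. Under the assumed signs, the incoming norms in layers $1,\dots,L-2$ and all $|c_i|$ stay above some fixed $\tau\in(0,1]$. Therefore
$$
\frac d{dt}\mathrm{MSE}\le-\frac{2\tau^{2L+2}\gamma_0^2}{N}\,\mathrm{MSE}
$$
at almost every time, which proves part 2. ∎
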